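# Truncated Poisson Subsampling: The Price of an Arbitrary Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated Poisson subsampling caps each batch of DP-SGD at $B$ examples by keeping an *arbitrary* subset of any larger batch. Its known privacy guarantee adds $T(1+e^\varepsilon)\Psi$ to $\delta$, where $T$ is the number of steps and $\Psi$ is the probability that a batch overflows. We determine how far this guarantee can be improved for large batches, under zero-out adjacency and with all noisy batch sums released.

For every specification of which batches a data-independent truncation rule may inspect, we find the exact worst-case privacy curve in the large-batch limit, with finite bounds on both sides. The factor $1+e^\varepsilon$ can be removed by raising $B$ by one. The term $T\Psi$ is necessary when batches are large and there are enough epochs, because one overflow can cancel the amplification of all earlier steps.

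We also determine how large "large" is. In a regime with noise scale $\sigma\to\infty$, vanishing sampling rate and about one overflow per run, the critical batch size is $\sigma^{6+o(1)}$ for non-adaptive queries. For adaptive queries it is $\sigma^{4+o(1)}$, provided the sampling rate is $\sigma^{-o(1)}$.

## 1 Introduction

DP-SGD [Abadi et al., 2016] trains a model from noisy sums of clipped gradients over mini-batches. Its standard accounting assumes Poisson subsampling, in which each of $n$ examples joins each batch independently with probability $q=b/n$. Shuffled batches can be much less private than this accounting reports [Chua et al., 2024a,b]. Poisson batches, however, vary in size, while accelerators need inputs of a fixed shape.

Chua et al. [2024b] resolve this with *truncated Poisson subsampling*. Batches smaller than $B$ are padded, and larger ones are replaced by an arbitrary subset of size $B$. Let $\delta_\infty$ be the privacy curve without truncation, and let $\Psi(B):=\Pr[\mathrm{Bin}(n,q)>B]$. Their Theorem 3.3 states that

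$$\delta(\varepsilon)\le\delta_\infty(\varepsilon)+T(1+e^\varepsilon)\Psi(B).\tag{1}$$

This treats a single overflow, anywhere in training, as a complete privacy failure. That looks pessimistic, since truncation discards few examples and never reads the data. Chua et al. expect that their bound is not optimal, and Ganesh [2025] improves it for uniformly random subsets. We ask about the sampler as originally specified:

> *How private is truncated Poisson subsampling when the retained subset is arbitrary?*

### 1.1 Contributions

Let $E:=qT$ be the number of epochs, and let $p_B:=\Pr[\mathrm{Bin}(n-1,q)\ge B]$. Then $\Psi(B)\le p_B\le\Psi(B-1)$.

**The worst-case privacy curve.** We classify data-independent rules by the batches they may inspect. For each class we give a dominating pair (Theorem 3.1). We then construct a rule that attains it, up to a small additive error and a shift from $B$ to $B+k$ (Theorem 3.2). The construction needs $b\ge k$, where $k$ does not depend on $b$ at a given sampling rate. The bounds therefore coincide as $b\to\infty$. They have three consequences for (1).

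- The additive term can be replaced by $Tp_B$ for every rule.
- A rule that inspects earlier batches can force $\delta(\varepsilon)\ge\frac15\min\{1,Tp_{B+k}\}-\eta$, for any chosen error $\eta$. This needs $E\ge(16\sigma^2+4)(1+\varepsilon)$ and $b\ge k=\tilde O((1+\sigma)^3)$.
- For rules that inspect only their own batch, $T$ can be replaced by $E$. For large batches this is tight up to a factor depending only on $\sigma$ and $\varepsilon$.

Here $\tilde O$ hides powers of $\varepsilon+\ln(2T/\eta)$. Our rules never discard the example under attack. They use the choice of which *other* examples to discard to announce when it was sampled.

**How many discarded examples it takes.** For large $\sigma$, and up to logarithmic factors, Poisson accounting approximately survives any data-independent choice of $\sigma^2$ discarded examples. For non-adaptive queries it survives $\sigma^3$ (Theorem 4.2). Conversely, given enough epochs and large enough batches, one overflow by $\tilde O(\sigma^3)$ examples allows a non-adaptive attack. One overflow by $\tilde O(\sigma^2/q)$ allows an adaptive attack (Theorem 4.3). An overflow has size roughly $\sqrt b$, which yields the critical batch sizes $\sigma^6$ and, for $q=\sigma^{-o(1)}$, $\sigma^4$ (Corollary 4.4).

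Our rules are adversarial, and they limit what any analysis of arbitrary truncation can prove. They do not affect the experiments of Chua et al. [2024b], whose implementation truncates uniformly.

### 1.2 Related Work

Ganesh [2025] is the closest work. For uniform truncation, he reveals whether the other examples already fill a batch and pays for doubled sensitivity on those steps. Theorem 3.1 borrows this conditioning. Dong and Ganesh [2026] treat uniform truncation of min-separation sampling. Feldman et al. [2026] avoid the doubled sensitivity by adding dummy examples before truncating uniformly. To our knowledge, (1) has remained the best guarantee for arbitrary rules.

Lebeda et al. [2024] and Chua et al. [2024a] prove lower bounds in which the differing example displaces one other example from a batch. The broader idea that other records can betray a target appears for cluster sampling in Bun et al. [2022], and for data-dependent filters in Debenedetti et al. [2024].

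Section 4 measures side information by maximal leakage [Issa et al., 2020]. The connection between this quantity for Gaussian location families and the Wills functional is developed by Mourtada [2023].

## 2 Preliminaries

Throughout, $1\le b<n$ and $B\ge b$ are integers, $\sigma>0$ and $\varepsilon\ge0$. We write $a\sim\mathrm{Bern}(q)^T$, and $Z\sim\mathcal N(0,I_T)$ is independent of everything else.

### 2.1 Adaptive Batch Linear Queries Mechanism

Given batches $S_1,\dots,S_T\subseteq[n]$, the mechanism $\mathsf{ABLQ}$ [Chua et al., 2024a] releases

$$g_t=\sum_{i\in S_t}\psi_t(x_i)+\mathcal N(0,\sigma^2I_d),\qquad t=1,\dots,T.$$

The query $\psi_t$ takes values in the unit ball of $\mathbb R^d$ and may depend on $g_1,\dots,g_{t-1}$. The queries are *non-adaptive* if they are fixed in advance.

Datasets $\boldsymbol x,\boldsymbol x'$ are *zero-out adjacent* if $\boldsymbol x'$ replaces one example by $\bot$, where $\psi_t(\bot)=0$. After relabeling, this example has index $n$. We call it the *target*.

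**Truncation rules.** Let $R_1,\dots,R_T$ be independent Poisson batches of rate $q$. A *truncation rule* selects $S_t\subseteq R_t$ of size $\min\{|R_t|,B\}$. It uses only the index sets $R_s$ and an independent secret seed $\omega$.

A rule has *view* $V=(V_1,\dots,V_T)$, where $t\in V_t\subseteq[T]$, if $S_t$ is a function of $\omega$ and $(R_s)_{s\in V_t}$. Three views are of particular interest:

- *Local:* $V_t=\{t\}$, as when each batch is handled by a separate worker.
- *Causal:* $V_t=[t]$, as in a sequential loop that keeps state.
- *Global:* $V_t=[T]$, as when all batches are prepared offline.

Let $\delta_V(\varepsilon;B)$ be the least $\delta$ such that $\mathsf{ABLQ}$ is $(\varepsilon,\delta)$-DP for all rules with view $V$, all dimensions and all queries. We write

$$R_t^-:=R_t\setminus\{n\},\qquad a_t:=\mathbf 1[n\in R_t],\qquad a'_t:=\mathbf 1[n\in S_t].$$

The vector $a$ is independent of $R^-=(R_t^-)_t$, and $\Pr[|R_t^-|\ge B]=p_B$.

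### 2.2 Dominating Pairs

Let $D_{e^\varepsilon}(P\|Q):=\sup_\Gamma P(\Gamma)-e^\varepsilon Q(\Gamma)$, and let $H_\varepsilon(P,Q)$ be the larger of $D_{e^\varepsilon}(P\|Q)$ and $D_{e^\varepsilon}(Q\|P)$. Both are jointly convex and do not increase under post-processing. So a pair that can be post-processed into the outputs on any adjacent datasets dominates the mechanism.

If $P$ and $Q$ each move by at most $\eta$ in total variation, then $H_\varepsilon$ changes by at most $(1+e^\varepsilon)\eta$ [Chua et al., 2024b, Proposition 3.2].

Without truncation, the exact privacy curve is $\delta_\infty(\varepsilon;\sigma):=H_\varepsilon(a+\sigma Z,\sigma Z)$ [Zhu et al., 2022]. We omit $\sigma$ when it is clear.

Let $\delta_G(\varepsilon;\mu):=H_\varepsilon(\mathcal N(\mu,1),\mathcal N(0,1))$. For $\mu>0$, Balle and Wang [2018] show that

$$\delta_G(\varepsilon;\mu)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$

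If the target's participation in $w$ steps is made public, those steps have the unamplified curve

$$\delta^w_{\rm pub}(\varepsilon):=\mathbb E\,\delta_G(\varepsilon;\sqrt N/\sigma),\qquad N\sim\mathrm{Bin}(w,q).$$

Thresholding at $\mu/2$ gives $\delta_G(\varepsilon;\mu)\ge1-e^{\varepsilon-\mu^2/8}$. Also, $\mathbb E e^{-sN}\le e^{-qws/(1+s)}$ for $s\ge0$. Hence

$$\delta^w_{\rm pub}(\varepsilon)\ge1-\exp\Big(\varepsilon-\frac{qw}{8\sigma^2+1}\Big).\tag{2}$$

The following reduction to one dimension is standard; see, e.g., Choquette-Choo et al. [2024].

**Proposition 2.1.** *Fix the queries and adjacent $\boldsymbol x,\boldsymbol x'$. There is a randomized map, depending on the batches only through $(S_t\setminus\{n\})_t$, that sends $a'+\sigma Z$ to $\mathsf{ABLQ}(\boldsymbol x)$ and $\sigma Z$ to $\mathsf{ABLQ}(\boldsymbol x')$.*

*Proof.* On input $y$, for $t=1,\dots,T$, set $v_t=\psi_t(x_n)$ and output

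$$g_t=\sum_{i\in S_t\setminus\{n\}}\psi_t(x_i)+y_tv_t+\mathcal N\big(0,\sigma^2(I-v_tv_t^\top)\big).$$

Given the batches and the past, $g_t$ is Gaussian with the required mean and covariance $\sigma^2I$. ∎

## 3 Privacy analysis of arbitrary truncation

For $p\in[0,1]$, draw $c\sim\mathrm{Bern}(p)^T$ independently of $(a,Z)$. Let $X:=\bigcup_{t:c_t=1}V_t$ be the set of *exposed* steps, and define

$$P_{V,p}:=(c,\,a_X,\,a+\sigma Z),\qquad Q_{V,p}:=(c,\,a_X,\,\sigma Z),\qquad\Delta_V(\varepsilon;p):=H_\varepsilon(P_{V,p},Q_{V,p}).$$

In this pair, a full batch publishes everything that its rule can see about the target's participation.

### 3.1 Upper bound

**Theorem 3.1.** *For every view $V$, the pair $(P_{V,p_B},Q_{V,p_B})$ dominates $\mathsf{ABLQ}$ under every rule with view $V$. In particular, $\delta_V(\varepsilon;B)\le\Delta_V(\varepsilon;p_B)$.*

*Proof.* We simulate the mechanism from a sample $(c,a_X,y)$. Draw $\omega$, and draw $R^-$ conditioned on $\mathbf 1[|R_t^-|\ge B]=c_t$ for all $t$. Then $(R^-,\omega,a)$ has its true joint law.

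If $c_t=0$, then $S_t=R_t$. So $S_t\setminus\{n\}=R_t^-$ is known and $a'_t=a_t$.

If $c_t=1$, then $V_t\subseteq X$, so we can compute $S_t$. If the rule discards the target, replace $y_t$ by a fresh $\mathcal N(0,\sigma^2)$ sample.

Given $(R^-,\omega,a)$, the modified $y$ is distributed as $a'+\sigma Z$ under $P_{V,p_B}$ and as $\sigma Z$ under $Q_{V,p_B}$. Now apply Proposition 2.1. ∎

### 3.2 Matching lower bound

For an error $\eta\in(0,1)$, set

$$\ell:=\ln\frac{20T^2(1+e^\varepsilon)}{\eta},\qquad m:=q\left\lceil\frac{8\ell+6\sigma\sqrt\ell}{q}\right\rceil.\tag{3}$$

A *signal group* is a set of $m/q$ examples whose query value is a basis vector reserved for that group. It *works* at step $t$ if two conditions hold:

- The number of its members in $R_t$ lies strictly between $m/2$ and $2m$.
- The noise in its coordinate has absolute value below $m/4$.

By Chernoff and Gaussian tail bounds, it fails at a given step with probability at most

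$$e^{-m/8}+e^{-m/3}+2e^{-m^2/(32\sigma^2)}\le4e^{-\ell}.$$

A working group carries one bit. Its coordinate is below $m/4$ if all its sampled members are discarded, and above $m/4$ if none is.

**Theorem 3.2.** *Let $V$ be any view and let $\eta\in(0,1)$. Define*

$$w=\max_t|V_t|,\quad h=\lceil2qw+\ell\rceil,\quad j=\min\{w,\,h\lceil\log_2(w+1)\rceil\},\quad k=\lceil2m(j+1)\rceil.$$

*If $b\ge k$, then*

$$\delta_V(\varepsilon;B)\ge\Delta_V(\varepsilon;p_{B+k})-\eta.$$

*The bound is witnessed by non-adaptive queries and a deterministic rule that never discards the target.*

*Proof.* **Dataset.** Choose disjoint signal groups $U_0,\dots,U_j\subseteq[n-1]$. They fit because $(j+1)m/q\le k/(2q)\le n/2$. Give the target its own basis vector. The remaining examples are *fillers* and have value $0$. Every query is the identity.

**Rule.** Let $c_t=\mathbf 1[|R_t^-|\ge B+k]$. A vector in $\{0,1\}^{V_t}$ with at most $h$ ones has an injective $j$-bit encoding: write either the vector itself or a padded list of its ones. Encode the other vectors arbitrarily.

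If $c_t=1$, *mark* $U_0$ and each $U_i$ for which bit $i$ of the encoding of $a_{V_t}$ is one. If $c_t=0$, mark nothing. Discard the excess examples in this order, breaking ties by index:

1. members of marked groups;
2. fillers;
3. members of unmarked groups.

This rule has view $V$.

**Decoding.** Consider the event that every group works at every step and every $a_{V_t}$ has at most $h$ ones. We have $\Pr[\mathrm{Bin}(w,q)>h]\le e^{(e-1)qw-h}\le e^{-\ell}$ and $j+1\le2T$. So on either dataset, the event fails with probability at most

$$(8T^2+T)e^{-\ell}\le\eta/(1+e^\varepsilon).$$

On this event, each $R_t$ contains fewer than $k$ group members. If $c_t=1$, at least $k$ examples are discarded, so all marked members are discarded. The unmarked members and the target number at most $k\le B$, so they are always retained.

Thresholding the group coordinates at $m/4$ therefore recovers $c$, and recovers $a_{V_t}$ whenever $c_t=1$. The target's coordinate over the $T$ steps is $a+\sigma Z$ on $\boldsymbol x$ and $\sigma Z$ on $\boldsymbol x'$.

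The vector $c$ depends only on $R^-$. It is thus independent of $(a,Z)$ and has law $\mathrm{Bern}(p_{B+k})^T$. Hence the decoded outputs are within total variation $\eta/(1+e^\varepsilon)$ of $P_{V,p_{B+k}}$ and $Q_{V,p_{B+k}}$, respectively. The claim follows from post-processing and the total variation bound of Section 2.2. ∎

**Corollary 3.3 (Exact large-batch curve).** *Fix $q,T,\sigma,\varepsilon,V$ and $z>0$. If $b=qn\to\infty$ and $B=b+(z+o(1))\sqrt{b(1-q)}$, then*

$$\delta_V(\varepsilon;B)\longrightarrow\Delta_V(\varepsilon;p),\qquad p=\Phi(-z).$$

*For the global view, the limit is*

$$(1-p)^T\delta_\infty(\varepsilon)+\big(1-(1-p)^T\big)\delta^T_{\rm pub}(\varepsilon).$$

*Proof.* For fixed $\eta$, the shift $k$ is constant. So $p_B$ and $p_{B+k}$ both tend to $p$ by the central limit theorem. Conditioning on $c$ shows that each divergence in $\Delta_V$ is a polynomial in $p$, so $\Delta_V$ is continuous. Apply Theorems 3.1 and 3.2, and let $\eta\to0$.

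For the global view, $X$ is empty if $c=0$ and equals $[T]$ otherwise. In the second case both directions of the divergence equal $\delta^T_{\rm pub}(\varepsilon)$. ∎

### 3.3 Consequences for the additive term

**Corollary 3.4.** *Let $\eta\in(0,1)$, and let $\ell$ be as in (3).*

*(a) For every view, $\delta_\infty(\varepsilon)\le\delta_V(\varepsilon;B)\le\delta_\infty(\varepsilon)+Tp_B$.*

*(b) Suppose $E\ge(16\sigma^2+4)(1+\varepsilon)$. There is $k=O((1+\sigma)^3\ell^3)$ such that, if $b\ge k$,*

$$\delta_{\rm causal}(\varepsilon;B)\ge\tfrac15\min\{1,Tp_{B+k}\}-\eta.$$

*(c) We have $\delta_{\rm local}(\varepsilon;B)\le\delta_\infty(\varepsilon)+Ep_B$. If $b\ge k:=\lceil4m\rceil$, then*

$$\delta_{\rm local}(\varepsilon;B)\ge\big(1-e^{-Ep_{B+k}}\big)\,\delta_G(\varepsilon;1/\sigma)-\eta.$$

*Proof.* (a) For the first inequality, always retain the target and give all other examples value $0$. For the second, apply Theorem 3.1. The event $c\ne0$ has probability at most $Tp_B$, and given $c=0$ the pair is the untruncated one.

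(b) For $w<T$, take $V_t=\{t\}$ when $t\le w$ and $V_t=[w]\cup\{t\}$ when $t>w$. Every rule with this view is causal. If $c_t=1$ for some $t>w$, then the first $w$ steps are exposed. Theorem 3.2, with views of size at most $w+1$, gives

$$\delta_{\rm causal}(\varepsilon;B)\ge\big(1-(1-p_{B+k})^{T-w}\big)\delta^w_{\rm pub}(\varepsilon)-\eta,\tag{4}$$

provided $b\ge k$, where $k=O((qw+\ell)(1+\sigma)\ell^2)$.

Choose $w=\lceil(8\sigma^2+1)(1+\varepsilon)/q\rceil$. Then $w\le T/2$, and (2) gives $\delta^w_{\rm pub}(\varepsilon)\ge1-1/e$. Finally, $(1-1/e)(1-e^{-s/2})\ge\frac15\min\{1,s\}$ for $s\ge0$.

(c) For the local view, an exposed step has $a_t=1$ somewhere with probability $1-(1-qp)^T$. This lies between $1-e^{-Ep}$ and $Ep$. If it happens, the conditional divergence is between $\delta_G(\varepsilon;1/\sigma)$ and $1$. Otherwise the exposed coordinates are pure noise, and the conditional divergence is at most $\delta_\infty(\varepsilon)$. Apply Theorems 3.1 and 3.2, the latter with $j=1$. ∎

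**Choice of $B$.** At $b=65\,536$, Chua et al. [2024b, Appendix B] increase $B$ from $67\,642$ at $\varepsilon=1$ to $71\,760$ at $\varepsilon=256$. Since $p_{B+1}\le\Psi(B)$, part (a) shows that $B=67\,643$ meets their error target for every $\varepsilon$.

**Comparison with uniform truncation.** Fix $\sigma$ and $\varepsilon$, and take $q$ and $p$ of order $T^{-1/2}$. Let $b\to\infty$ as in Corollary 3.3, and then let $T\to\infty$.

For uniform truncation, the dominating pair of Ganesh [2025, Theorem 3.3] differs from the untruncated pair only on a publicly known set of steps, of expected size $Tp$. Each such step compares $(1-q')\mathcal N(0,\sigma^2)+q'\mathcal N(2,\sigma^2)$ with $(1-q')\mathcal N(0,\sigma^2)+q'\mathcal N(-1,\sigma^2)$, where $q'\le q$. Their total squared Hellinger distance is $O(Tpq^2)=o(1)$. Uniform truncation thus has $\delta(\varepsilon)\le\delta_\infty(\varepsilon)+o(1)$.

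At the same parameters, (2) and (4) with $w=\lfloor T/2\rfloor$ give $\delta_{\rm causal}(\varepsilon;B)\to1$.

## 4 Privacy analysis at large noise

The attack in Corollary 3.4(b) discards about $\sigma^3$ examples. We now show that non-adaptive attacks need this many, and that adaptive attacks can need fewer.

### 4.1 Stability under side information

We use three published results.

- **Prékopa [1973].** If $\Gamma$ is convex, then $u\mapsto\Pr[u+\sigma Z\in\Gamma]$ is log-concave.
- **Talagrand [1995, Theorem 4.1.1].** If $a\in\{0,1\}^T$ has independent coordinates and $C\subseteq\mathbb R^T$ is convex, then $\Pr[a\in C]\cdot\Pr[\mathrm{dist}(a,C)>r]\le e^{-r^2/4}$, where the distance is Euclidean.
- **McMullen [1991], Vitale [1996].** For finite $\Theta\subset\mathbb R^D$ and standard Gaussian $Z'$,

$$\mathbb E\max_{\theta\in\Theta}e^{\langle\theta,Z'\rangle-\|\theta\|^2/2}\le\exp\Big(\mathbb E\max_{\theta\in\Theta}\langle\theta,Z'\rangle\Big).\tag{5}$$

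Fix $\gamma\in(0,1/2]$ and $\eta\in(0,1)$, and let $\lambda:=\varepsilon+\ln\frac6{\gamma\eta}$.

**Proposition 4.1.** *Let $a'\in\{0,1\}^T$ be a function of $a$ with $a'\le a$. Let $W$ have conditional density $f(\cdot\mid a)$ with respect to counting or Lebesgue measure, where $\int\max_af(\xi\mid a)\,d\xi\le e^L$. If $\sigma^2\ge16\lambda(L+2\lambda)/\gamma^2$, then*

$$H_{\varepsilon+2\gamma}\big((W,a'+\sigma Z),(W,\sigma Z)\big)\le e^{2\gamma}\delta_\infty(\varepsilon;\sigma)+\eta.$$

*Proof.* Put $\varepsilon'=\varepsilon+2\gamma$ and $r=2\sqrt{L+2\lambda}$. The hypothesis says that $r/\sigma\le\gamma/(2\sqrt\lambda)$. Since $\lambda>1$,

$$\delta_G(\gamma;r/\sigma)\le\Phi(-2\sqrt\lambda+\tfrac14)\le e^{-\lambda}.$$

For a set $\Gamma$, write $F(u)=\Pr[u+\sigma Z\in\Gamma]$. Let $\bar F=\mathbb EF(a)$, with $a$ drawn from its *prior*. Then

$$F(u)\le e^\gamma F(v)+e^{-\lambda}\qquad\text{whenever }\|u-v\|\le r.\tag{6}$$

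Moreover, $\bar F-e^\varepsilon F(0)$ and $F(0)-e^\varepsilon\bar F$ are both at most $\delta_\infty:=\delta_\infty(\varepsilon;\sigma)$.

Given $W=\xi$, the likelihood ratio of the two distributions is

$$\Lambda_\xi(y)=\mathbb E\big[e^{\langle a',y\rangle/\sigma^2-\|a'\|^2/(2\sigma^2)}\mid W=\xi\big].$$

It is convex and coordinatewise nondecreasing. For each direction of the divergence, we construct a closed convex set $C_\xi$ of prior probability at least $e^{-\lambda}$, near which the optimal test has small advantage.

**First direction.** The optimal set is $\Gamma=\{\Lambda_\xi>e^{\varepsilon'}\}$. The conditional divergence is the posterior mean of $F(a')-e^{\varepsilon'}F(0)$. Here $F$ is nondecreasing and $1-F$ is log-concave.

Thus $C_\xi=\{F\le e^\gamma\bar F\}$ is convex. By Markov's inequality, its prior probability is at least $1-e^{-\gamma}\ge\gamma/2\ge e^{-\lambda}$. If $\mathrm{dist}(a,C_\xi)\le r$, then (6) gives

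$$F(a')-e^{\varepsilon'}F(0)\le e^{2\gamma}\bar F+e^{-\lambda}-e^{\varepsilon'}F(0)\le e^{2\gamma}\delta_\infty+\eta/2.$$

**Second direction.** The optimal set is $\Gamma=\{\Lambda_\xi<e^{-\varepsilon'}\}$. The conditional divergence is the posterior mean of $F(0)-e^{\varepsilon'}F(a')$. Now $F$ is nonincreasing and log-concave.

If $\bar F\le e^{-\varepsilon}\eta/2$, then $F(0)\le\delta_\infty+\eta/2$, and we take $C_\xi=\mathbb R^T$.

Otherwise take the convex set $C_\xi=\{F\ge e^{-\gamma}\bar F\}$. Because $F\le1$, its prior probability is at least $(1-e^{-\gamma})\bar F\ge\gamma\eta e^{-\varepsilon}/4\ge e^{-\lambda}$. If $\mathrm{dist}(a,C_\xi)\le r$, then (6) and $F(a)\le F(a')$ give $e^{-\gamma}\bar F\le e^\gamma F(a')+e^{-\lambda}$. Hence

$$F(0)-e^{\varepsilon'}F(a')\le F(0)-e^\varepsilon\bar F+e^{\varepsilon+\gamma-\lambda}\le\delta_\infty+\eta/2.$$

**Far points.** In either direction, Talagrand's inequality bounds the prior probability of $\mathrm{dist}(a,C_\xi)>r$ by $e^{\lambda-r^2/4}$ for every $\xi$. Under the joint law of $(a,W)$, therefore,

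$$\Pr[\mathrm{dist}(a,C_W)>r]\le e^{\lambda-r^2/4}\int\max_af(\xi\mid a)\,d\xi\le e^{-\lambda}\le\eta/2.$$

The advantage on this event is at most $1$. Averaging over $(a,W)$ completes the proof. ∎

For an integer $K\ge0$, let

$$\beta_K:=\Pr\Big[\sum_t(|R_t^-|+1-B)_+>K\Big].$$

Outside this event at most $K$ examples are discarded in total, whatever the value of $a$.

**Theorem 4.2.** *Under any truncation rule, the privacy curve $\delta(\cdot)$ of $\mathsf{ABLQ}$ satisfies the following.*

*(a) If $\sigma^2\ge\frac{16\lambda}{\gamma^2}\big(K\ln(nT)+2\lambda\big)$, then*

$$\delta(\varepsilon+2\gamma)\le e^{2\gamma}\delta_\infty(\varepsilon;\sigma)+\eta+\beta_K.$$

*(b) If the queries are non-adaptive and $\sigma^2\ge\frac{32\lambda}{\gamma^2}\Big(\frac K\sigma\sqrt{\frac{2\ln(nT)}\gamma}+2\lambda\Big)$, then*

$$\delta(\varepsilon+2\gamma)\le e^{2\gamma}\delta_\infty(\varepsilon;\sigma\sqrt{1-\gamma})+\eta+\beta_K.$$

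*Proof.* Condition on $(R^-,\omega)$, which leaves the law of $a$ unchanged. By joint convexity, at an additive cost of $\beta_K$ we may assume that at most $K$ examples are discarded for every $a$. Both $a'$ and the set

$$J(a):=\{(t,i):i\in R_t^-\setminus S_t\}$$

are now functions of $a$.

(a) Take $W=J(a)$. It has at most $(nT)^K$ possible values, so Proposition 4.1 applies with $L=K\ln(nT)$. Since $W$ determines every $S_t\setminus\{n\}$, Proposition 2.1 finishes the proof.

(b) We reveal only a noisy sum of the discarded vectors. Split the noise as $\sigma_1^2=\gamma\sigma^2$ and $\sigma_2^2=(1-\gamma)\sigma^2$. Define

$$\theta(a):=\Big(\sum_{i:(t,i)\in J(a)}\psi_t(x_i)\Big)_{t\le T}\in\mathbb R^{dT},\qquad W:=\theta(a)+\sigma_1Z'.$$

Here $\theta$ depends only on $a$ because the queries are non-adaptive. Apply the map of Proposition 2.1 with noise $\sigma_2$ and with $R_t^-$ in place of $S_t\setminus\{n\}$, and then subtract $W$. This turns $(W,a'+\sigma_2Z)$ and $(W,\sigma_2Z)$ into the two outputs of the mechanism.

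Each $\langle\theta(a),Z'\rangle$ is a sum of at most $K$ of the $(n-1)T$ variables $\langle\psi_t(x_i),Z'_t\rangle$. These are centered Gaussians of variance at most one. So $\mathbb E\max_a\langle\theta(a),Z'\rangle\le K\sqrt{2\ln(nT)}$. By (5),

$$\int\max_af(\xi\mid a)\,d\xi=\mathbb E\max_ae^{\langle\theta(a),Z'\rangle/\sigma_1-\|\theta(a)\|^2/(2\sigma_1^2)}\le e^{K\sqrt{2\ln(nT)}/\sigma_1}.$$

Apply Proposition 4.1 with noise $\sigma_2$, using $\sigma_2^2\ge\sigma^2/2$. ∎

### 4.2 An adaptive attack

Theorem 3.2 spends about $\sigma$ discarded examples on each bit it transmits. An adaptive adversary can avoid reading individual bits. It feeds the earlier outputs into a later query, so that one batch sum computes its test statistic.

**Theorem 4.3.** *Let $\sigma\ge1$ and $\eta\in(0,1)$, let $\ell$ be as in (3), and put $w=\lceil243\sigma^2\ell/q\rceil$. If $T>w$ and $b\ge6w/q$, then*

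$$\delta_{\rm causal}(\varepsilon;B)\ge1-(1-p_{B+9w})^{T-w}-\eta.$$

*The bound is witnessed by two-dimensional adaptive queries.*

*Proof.* Put $h=qw$, $\tau=h/(9\sigma)$ and $\nu=q\lceil q^{-2}\rceil$. Then

$$1/q\le\nu\le2/q,\qquad\tau^2/(3h)\ge\ell,\qquad2m\le w.$$

**Dataset and queries.** Let $x_i=i$. Choose a signal group $U_0$ and further groups $U_1,\dots,U_w$ of size $\nu/q$, all disjoint in $[n-1]$. Their total size is at most $(w/2+2w/q)/q\le n/2$. The other non-target examples are fillers.

For $s\le w$, the query is $e_1$ on the target and zero elsewhere. Let $u_s\in\{\pm1\}$ be the sign of the first coordinate of $g_s$. For $t>w$, the query is $u_se_1$ on $U_s$ for $s\in[w]$, is $e_2$ on $U_0$, and is zero elsewhere.

**Rule.** Call $t>w$ *active* if $|R_t^-|\ge B+9w$. At an active step, mark $U_0$ and each $U_s$ with $a_s=1$. At other steps, mark nothing. Discard in the same order as in Theorem 3.2. This rule is causal and always retains the target.

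**Statistic.** Let $A=\sum_{s\le w}a_su_s$, a sum of independent terms. On $\boldsymbol x'$ its mean is $0$. On $\boldsymbol x$, concavity of $\Phi$ on $[0,1]$ gives

$$\mathbb EA=h\big(2\Phi(1/\sigma)-1\big)\ge0.68\,h/\sigma\ge6\tau.$$

Let $N_{t,s}=|R_t\cap U_s|$, and let $\zeta_t$ be the noise in the first coordinate of $g_t$. Define

$$Y_t:=\sum_{s=1}^wu_s(1-a_s)(N_{t,s}-\nu).$$

We require the following events on either dataset, with items 2–4 holding for each $t>w$.

1. We have $\sum_{s\le w}a_s\le2h$ and $|A-\mathbb EA|<\tau$. By Chernoff's and Bernstein's inequalities, this fails with probability at most $e^{-h/3}+2e^{-\tau^2/(3h)}\le3e^{-\ell}$.
2. The group $U_0$ works. This fails with probability at most $4e^{-\ell}$.
3. We have $\sum_{s=1}^wN_{t,s}\le2w\nu$ and $\sum_{s=1}^wa_sN_{t,s}\le4h\nu$. Given $\sum_{s\le w}a_s\le2h$, Chernoff's bound gives failure probability at most $2e^{-\ell}$.
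4. We have $|Y_t|<\nu\tau$ and $|\zeta_t|<\nu\tau$. Given $(a_s,u_s)_{s\le w}$, the variable $Y_t$ is a sum of independent centered terms bounded by $1$, with total variance at most $w\nu$. Bernstein's inequality bounds its failure probability by $2e^{-\nu\tau^2/(3w)}\le2e^{-\ell}$. The bound $2e^{-\ell}$ also holds for $\zeta_t$, since $\nu\tau/\sigma\ge27\ell$.

All these events hold except with probability $(3+10T)e^{-\ell}\le\eta':=\eta/(1+e^\varepsilon)$.

On these events, at most $4h\nu+2m\le9w$ sampled examples are marked at any step $t>w$. The sampled group members and the target number at most $2w\nu+2m+1\le6w/q\le B$. So all marked members are discarded and all unmarked members are retained.

Consequently $g_{t,2}<m/4$ exactly at the active steps among $t>w$. At such a step,

$$\hat A_t:=\sum_{s=1}^wu_s-\frac{g_{t,1}}\nu=A-\frac{Y_t+\zeta_t}\nu,$$

and hence $|\hat A_t-\mathbb EA|<3\tau$.

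Let $\Gamma$ be the event that some $t>w$ has $g_{t,2}<m/4$ and $\hat A_t>3\tau$. On $\boldsymbol x'$ it has probability at most $\eta'$. On $\boldsymbol x$ it has probability at least $1-(1-p_{B+9w})^{T-w}-\eta'$. Subtracting $e^\varepsilon$ times the first bound from the second proves the claim. ∎

### 4.3 The critical batch size

We compare the bounds in a regime where the untruncated privacy curve converges and about one batch overflows.

**Corollary 4.4.** *Fix $\varepsilon>0$, $\kappa>0$ and $\rho\ge0$. Let $\sigma\to\infty$ with*

$$q=\sigma^{-\rho+o(1)},\qquad q\ln\sigma\to0,\qquad T=\lceil\sigma^2/q^2\rceil,\qquad b=\sigma^{\kappa+o(1)}.$$

*Let $B$ be the least integer with $Tp_B\le1$. Then $\delta_\infty(\varepsilon)\to\delta_G(\varepsilon;1)$, and the worst-case curve $\delta(\varepsilon)$ over all truncation rules satisfies:*

| Queries | $\limsup\delta(\varepsilon)\le\delta_G(\varepsilon;1)$ if | $\liminf\delta(\varepsilon)\ge1-1/e$ if |
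|---|---|---|
| Non-adaptive | $\kappa<6$ | $\kappa>6$ |
| Adaptive | $\kappa<4$ | $\kappa>\min\{4+2\rho,\,6\}$ |

*The lower bounds are witnessed by causal rules.*

For comparison, $\delta_G(\varepsilon;1)$ is below $0.39$ and tends to zero as $\varepsilon$ grows, while $1-1/e>0.63$.

*Proof.* **Untruncated curve.** Take noise $s=\sigma\sqrt{1-\gamma}$ for a fixed $\gamma\in[0,1/2]$. Under the null, the one-step likelihood ratio is $1+\chi$, where

$$\chi=q\big(e^{Z_1/s-1/(2s^2)}-1\big).$$

We have $\mathbb E\chi=0$, $T\,\mathbb E\chi^2\to v:=1/(1-\gamma)$ and $\mathbb E\chi^4=O(T^{-2})$. By Taylor expansion and Lyapunov's theorem, the $T$-step likelihood ratio $\Lambda$ satisfies $\ln\Lambda\Rightarrow\mathcal N(-v/2,v)$.

The two divergences equal $\mathbb E(1-e^\varepsilon\Lambda)_+$ and $1-e^\varepsilon+\mathbb E(e^\varepsilon-\Lambda)_+$. Both integrands are bounded and continuous. Hence $\delta_\infty(\varepsilon;s)\to\delta_G(\varepsilon;\sqrt v)$.

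**Upper bounds.** We have $B\ge b$ eventually, since $p_b\to1/2$. By Markov's inequality, with probability $1-o(1)$ at most $\ln\sigma$ steps have $|R_t^-|\ge B$. By Chernoff's bound, with probability $1-o(1)$ every step has $|R_t^-|\le b+\sqrt b\ln\sigma$. So $\beta_K\to0$ for some $K=\sigma^{\kappa/2+o(1)}$.

Fix a small $\gamma>0$ and take $\eta=1/\sigma$. Then $\lambda$ and $\ln(nT)$ are $O(\ln\sigma)$. Theorem 4.2(a) applies eventually if $\kappa<4$, and Theorem 4.2(b) applies eventually if $\kappa<6$. Use them with $\varepsilon-2\gamma$ in place of $\varepsilon$. Let $\sigma\to\infty$, and then $\gamma\to0$.

**Lower bounds.** Chernoff's bound places $B$ within $O(\sqrt{\ln\sigma})$ standard deviations of the binomial mean. The variance grows polynomially in $\sigma$. In this range, the moderate-deviation form of the de Moivre–Laplace theorem makes the binomial tail uniformly asymptotic to the Gaussian tail. Since $p_B\le1/T<p_{B-1}$, it follows that

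$$Tp_{B+k}\to1\qquad\text{whenever }k=o\big(\sqrt{b/\ln\sigma}\big).$$

Again take $\eta=1/\sigma$. If $\kappa>6$, use (4) with $w=\lceil\sigma^2\ln\sigma/q\rceil=o(T)$. Then $k=\sigma^{3+o(1)}$, and $\delta^w_{\rm pub}(\varepsilon)\to1$ by (2). The queries in (4) are non-adaptive.

If $\kappa>4+2\rho$, use Theorem 4.3. There $w=\sigma^{2+\rho+o(1)}$ and $w/T=O(q\ln\sigma)\to0$. Also $6w/q=\sigma^{2+2\rho+o(1)}\le b$ eventually.

In both cases the lower bound tends to $1-1/e$. ∎

## 5 Conclusion

For large batches and enough epochs, the additive term of Chua et al. [2024b] has the right order once its factor $1+e^\varepsilon$ is removed. Any substantial further improvement must restrict the truncation rule, and independence from the data is not a sufficient restriction. Confining the rule to its own batch reduces $T$ to $E$. When the noise is large relative to the batch size, occasional overflows are harmless under every data-independent rule.

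Two questions remain open. For adaptive queries and polynomially small sampling rates $q=\sigma^{-\rho}$, we only locate the critical exponent between $4$ and $\min\{4+2\rho,6\}$. Also, our lower bounds use the intermediate outputs, and we do not know how much of the leakage persists when only the final model of a convex problem is released.
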